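\documentclass[draftcls,onecolumn,11pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\Emax}{E_{\max}}
\newcommand{\Ex}{\mathbf{E}}

\begin{document}

\title{Information Inequalities at the Scale of\\ Information Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information distance $k$ of a list of strings is the number of bits
needed to get from any one element to the whole list. It can be far
smaller than the Kolmogorov complexity $n$ of the list. The inequalities
of Shannon's theory are known to carry over to Kolmogorov complexity up
to $O(\log n)$, an error that can exceed every distance in the list. We
show, for lists of a fixed number of strings, that a linear inequality
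between conditional complexities of sublists, with nonempty conditions,
holds up to $O(\log k+\log\log n)$ if and only if it holds for Shannon
entropy. The same is true of inequalities that involve maxima, such as
those between information distances. For $k\geq\log n$ the error is thus
logarithmic in the distance. As a consequence, for every $\varepsilon>0$,
if $k$ is at least a suitable constant times $\log\log n$, then the list
can be replaced by strings of length $O(k)$ while these conditional
complexities change by at most $\varepsilon k$. The proof turns the
failure of on-line coloring in a certain game into a probability
distribution. We leave open whether the term $\log\log n$ can be dropped.
\end{abstract}

\section{Introduction}\label{sect.intro}

Information distance compares objects by the amount of information needed
to turn one into another. It was defined for pairs in \cite{BGLVZ98} and
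for finite lists in \cite{LZLM08}, and Vit\'anyi \cite{Vi11} developed
its theory for lists. For a list $X=(x_1,\ldots,x_m)$ of strings it is
\[
\Emax(X)=\max_i K(X|x_i),
\]
where $K$ is Kolmogorov complexity. Information that all elements share
costs nothing. Hence a list can consist of huge objects and still have a
small distance, as with successive versions of a large file.

Which laws do the distances within a list obey? The triangle inequality
of \cite{Vi11} is one. It is natural to expect that the laws are exactly
those of Shannon entropy, since entropy and complexity satisfy the same
linear inequalities \cite{HRSV00}. But the error in that theorem is
logarithmic in the complexity of the whole list, shared information
included. If the objects are large and close, then the error exceeds all
the distances and the theorem says nothing about them. Some basic facts
about information distance do fail in this range. We prove that the
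linear laws persist until the distances are of the order of the
\emph{double} logarithm of the complexity.

\subsection{Related Work}

Write $k=\Emax(X)$ and $n=K(X)$, and let $m$ be fixed. The maximal
overlap theorem says that a single program of length $k+O(\log k)$ leads
from every element to every other one \cite{BGLVZ98,LZLM08,Vi11}. Its
error does not depend on $n$. Bauwens \cite{Ba20} made the error constant
for strings of equal length, provided $k$ exceeds a suitable multiple of
the logarithm of that length. Minimal overlap behaves differently. Two
strings have independent shortest conversion programs if errors
$O(\log n)$ are allowed, but in general not if the errors must be
$O(\log k)$ \cite{VV02}. Hutter \cite{Hu25} and Hou \cite{Hou26} study
which metric spaces can be realized by information distance.

Hammer, Romashchenko, Shen, and Vereshchagin \cite{HRSV00} proved that
every linear entropy inequality holds for complexity up to $O(\log n)$.
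The space-bounded version in \cite{BGRS20} has an error of the same
order. As far as we know, no smaller error has been proved for general
inequalities between conditional complexities. Such inequalities are
usually reduced to unconditional ones by symmetry of information, and
this step alone can cost $\Omega(\log n)$ bits
(Section~\ref{sect.precision}).

One case is easy. If all conditions in an inequality contain the same
element $x_i$, then we can relativize \cite{HRSV00} to $x_i$ and obtain
the error $O(\log k)$. Sums of such inequalities include the triangle
inequality. They do not include the inequality of Zhang and Yeung
\cite{ZY98}, which can be written with nonempty conditions:
\begin{equation}\label{eq.zy}
3g(12)+3g(13)+3g(23)+g(14)+g(24)
\leq 2g(1)+2g(2)+g(3)+g(34)+4g(123)+g(124).
\end{equation}
Here $g(S)$ is the entropy of four random variables conditional on those
with index in $S$. For four variables there are infinitely many
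independent inequalities \cite{Ma07b}, and no description of all of them
is known. A general theorem therefore cannot proceed by inspecting their
proofs.

\subsection{Results}

All constants depend on $m$. We show that the vector of complexities of a
list conditional on its nonempty sublists is within
$O(\log k+\log\log n)$ of a vector of conditional entropies
(Theorem~\ref{theo.model}). Hence an inequality built from conditional
terms with nonempty conditions, by linear combinations and maxima, holds
for complexity with this error exactly when it holds for entropy
(Theorem~\ref{theo.laws}). The error is $o(k)$ for $n$ up to
$2^{2^{o(k)}}$, whereas the error of \cite{HRSV00} is $o(k)$ only for $n$
up to $2^{o(k)}$. In the larger range the shared information can be
discarded: strings of length $O(k)$ have nearly the same distances
(Theorem~\ref{theo.short}). The term $\log k$ is necessary. We have not
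been able to remove the term $\log\log n$, nor to show that it is needed
(Section~\ref{sect.precision}).

These results rest on a combinatorial theorem about on-line coloring of
tuples (Theorem~\ref{theo.online}), which is proved in
Sections~\ref{sect.mart}--\ref{sect.glue}. Its off-line counterpart is in
essence the combinatorial interpretation of information inequalities in
\cite{RSV02}. The general method for making such assignments on-line
loses a factor logarithmic in the size of the universe \cite{ANR95},
which would only give back the error $\log n$.

Several tools are borrowed. The reduction to a game is standard
\cite{MMSV10}, as is the passage to a random adversary by duality
\cite{Ya77}. The recursion in Lemma~\ref{lem.select} follows an idea from
differential privacy \cite{BNS16}. The last step uses two operations on
entropy vectors from \cite{Ma07a,MC16}, which are forms of Slepian--Wolf
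hashing \cite{SW73}. The new part is the construction of a single
probability distribution from the many possible plays of the adversary.

\section{Preliminaries}\label{sect.prel}

{\bf Kolmogorov complexity:} $K(x|y)$ is the prefix complexity of the
binary string $x$ given $y$; see \cite{LV08}. The empty string is
$\epsilon$, the length of $u$ is $|u|$, and $u\preceq u'$ means that $u$
is a prefix of $u'$. Logarithms are binary. The published facts that we
use are stated in Section~\ref{sect.app}.

{\bf Lists:} Fix $m\geq2$ and put $[m]=\{1,\ldots,m\}$. The letters
$A,B,R,S$ denote \emph{nonempty} subsets of $[m]$. A list is a tuple
$X=(x_1,\ldots,x_m)$ of strings, and $x_S=(x_i)_{i\in S}$. Since $m$ is
fixed, sorting the lists as in \cite{Vi11} would change complexities only
by $O(1)$. For a list $X$ we put
\[
k=\max\{\Emax(X),2\},\qquad n=\max\{K(X),4\}.
\]
By the chain rule \eqref{eq.chain}, relative to $x_A$,
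\begin{equation}\label{eq.diff}
K(x_B|x_A)=K(X|x_A)-K(X|x_{A\cup B})+O(\log k).
\end{equation}
Thus the numbers $K(X|x_S)$ determine, up to $O(\log k)$, the information
distance $\Emax(x_S)=\max_{i\in S}K(x_S|x_i)$ of every sublist.

{\bf Entropy:} All random variables take finitely many values. For
$\xi=(\xi_1,\ldots,\xi_m)$ put $g_\xi(S)=H(\xi|\xi_S)$. Let $\Gamma$ be
the closure of the set of all vectors $g_\xi$. It is a convex cone. A set
function is \emph{almost entropic} if it is a limit of functions
$I\mapsto H(\xi_I)$. If $h$ is almost entropic on $[m]$, then the vector
$S\mapsto h([m])-h(S)$ is in $\Gamma$.

{\bf Laws:} An \emph{expression} $\Phi$ is built from finitely many terms
$(B|A)$ by real linear combinations and maxima. Its value $\Phi(X)$ on a
list is obtained by substituting $K(x_B|x_A)$ for $(B|A)$. Its value
$\Phi(\xi)$ on random variables is obtained by substituting
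$H(\xi_B|\xi_A)$. Every linear inequality between information distances
of sublists has the form $\Phi\geq0$.

\section{Transfer of Laws}\label{sect.laws}

\begin{theorem}\label{theo.model}
For every $m$ there is a constant $c$ such that for every list $X$ of $m$
strings there is a vector $\hat g\in\Gamma$ with
\[
|K(X|x_S)-\hat g(S)|\leq c(\log k+\log\log n)\qquad\mbox{for all } S.
\]
\end{theorem}

We derive this from a statement about a finite game. Its parameters are
an integer $n\geq4$, a real $L\geq1$, and integers $0\leq g(S)\leq n$
with $g([m])=0$. Put $V=\{0,1\}^n$ and $N_S=2^{g(S)}$.

\begin{definition}\rm
The \emph{$S$-face} of a tuple $X\in V^m$ is $x_S$. A sequence of tuples
is \emph{admissible} if, for all $S$ and $f\in V^S$, at most $N_S$ of its
tuples have $S$-face $f$. An \emph{$L$-coloring} is a rule that gives
each tuple of an admissible sequence a color $S$, depending only on that
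tuple and the earlier ones, so that for all $S$ and $f$ at most $N_S/L$
tuples have both color $S$ and $S$-face $f$.
\end{definition}

\begin{theorem}\label{theo.online}
For every $m$ there is a constant $c$ such that, if no $L$-coloring
exists, then there is a vector $\hat g\in\Gamma$ with
$|g(S)-\hat g(S)|\leq c(\log L+\log\log n)$ for all $S$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{theo.model} from
Theorem~\ref{theo.online}]
Put $g(S)=K(X|x_S)$ for $S\neq[m]$, and $g([m])=0$. Then
$g(S)\leq k+O(1)$. Let $n'$ be the least power of two with
$n'\geq n+m+\max_S g(S)$, so that $n'=O(n)$. Enumerate without repetition
the lists $Y$ such that
\[
K(Y)\leq n'-m,\qquad K(Y|y_S)\leq g(S)\quad\mbox{for all } S\neq[m].
\]
The list $X$ is among them. Together they contain at most $2^{n'}$
strings, which we rename by elements of $\{0,1\}^{n'}$ in order of
appearance. By the Kraft inequality the resulting sequence is admissible
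for the parameters $n'$ and $g$.

Suppose that a $2^j$-coloring exists, where $j\geq1$. The game is finite,
so we can find one by exhaustive search and apply it to our enumeration.
Let $S$ be the color of $X$. Then $j\leq g(S)$, and in particular
$S\neq[m]$. Given $x_S$, we can describe $X$ by $g$, $\log n'$, $j$, $S$,
and the ordinal number of $X$ among the lists with color $S$ and $S$-face
$x_S$. The last item takes $g(S)-j$ bits. Hence
\[
g(S)=K(X|x_S)\leq g(S)-j+O(\log k+\log\log n+\log j).
\]
This is false for $j=\lceil c'(\log k+\log\log n)\rceil$ with a large
constant $c'$. For that $j$ no $2^j$-coloring exists, and
Theorem~\ref{theo.online} supplies $\hat g$.
\end{IEEEproof}

\begin{theorem}\label{theo.laws}
For every expression $\Phi$ the following are equivalent.
\begin{enumerate}
\item $\Phi(\xi)\geq0$ for all random variables $\xi_1,\ldots,\xi_m$.
\item There is a constant $c$ such that
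$\Phi(X)\geq-c(\log k+\log\log n)$ for all lists $X$ of $m$ strings.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
An expression is a positively homogeneous Lipschitz function of its
terms. Assume 1). By continuity, $\Phi$ is nonnegative when $(B|A)$ is
replaced by $\hat g(A)-\hat g(A\cup B)$ for any $\hat g\in\Gamma$. Now 2)
follows from \eqref{eq.diff} and Theorem~\ref{theo.model}. Assume 2), and
apply it to the lists in \eqref{eq.typical}. This gives
$N\Phi(\xi)\geq-o(N)$ as $N\rightarrow\infty$, so $\Phi(\xi)\geq0$.
\end{IEEEproof}

\begin{corollary}\rm
On lists with $k\geq\log n$, every entropy inequality $\Phi\geq0$ holds
for complexity up to $O(\log k)$. An example is \eqref{eq.zy} with
$g(S)=K(X|x_S)$.
\end{corollary}

\section{Short Strings Suffice}

The next theorem is a form of dimension reduction for information
distance. It asserts only that the short strings exist; they are not
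computed from the long ones.

\begin{theorem}\label{theo.short}
For all $m$ and $\varepsilon>0$ there is a constant $C$ with the following
property. For every list $X$ of $m$ strings with $k\geq C\log\log n$
there is a list $Y$ of $m$ strings, each of length at most $Ck$, such
that
\[
|K(y_B|y_A)-K(x_B|x_A)|\leq\varepsilon k\qquad\mbox{for all } A,B.
\]
In particular $|\Emax(y_S)-\Emax(x_S)|\leq\varepsilon k$ for all $S$.
\end{theorem}
\begin{IEEEproof}
Assume $\varepsilon\leq1$ and put $\eta=\varepsilon/8$. The vectors of
$\Gamma$ with all coordinates at most $2$ form a compact set. Choose
finitely many $\xi$ such that each of these vectors is within $\eta$ of
some $g_\xi$, in every coordinate.

If $C$ is large, then $k\geq C$ is large and the error in
Theorem~\ref{theo.model} is at most $\eta k$. The vector $\hat g/k$ then
lies in our compact set. So one of the chosen $\xi$ satisfies
$|K(X|x_S)-kg_\xi(S)|\leq2\eta k$ for all $S$. By \eqref{eq.diff},
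$K(x_B|x_A)$ is within $5\eta k$ of $kH(\xi_B|\xi_A)$. Take for $Y$ the
list of \eqref{eq.typical} with $N=k$. Since only finitely many $\xi$ are
involved, for large $C$ its strings have length at most $Ck$ and the
error in \eqref{eq.typical} is at most $\eta k$.
\end{IEEEproof}

\section{Martingales}\label{sect.mart}

We now prove Theorem~\ref{theo.online}. Throughout, assume that no
$L$-coloring exists. The $O$-terms depend only on $m$.

Here is the plan. Duality gives an adversary who plays by tossing coins
and marks one of the tuples. Each face has a martingale, which roughly
follows the probability that it belongs to the marked tuple. If these
martingales were constant in time, the marked tuple given the coins would
already have the desired entropies. In general they drift, and different
faces live through different amounts of drift. Section~\ref{sect.cuts}
chooses, for each face, a time to cut the play, in such a way that faces
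with shorter lives can predict the earlier cuts.
Section~\ref{sect.glue} hashes the pieces between the cuts.

A \emph{martingale} is a positive function $M$ on the binary strings of
length at most $T$ with $M(u)=(M(u0)+M(u1))/2$ for $|u|<T$. Equivalently,
$P(u)=2^{-|u|}M(u)$ satisfies $P(u)=P(u0)+P(u1)$. The sum of $P$ over a
prefix-free set of extensions of $u$ is then at most $P(u)$.

\begin{lemma}\label{lem.dual}
There are an integer $T=2^{O(n)}$, a set $\Omega$ of binary strings of
length at most $T$, a tuple $X(\omega)\in V^m$ for each
$\omega\in\Omega$, a probability distribution $\mu$ on $\Omega$, and
martingales $M_{S,f}$ $(f\in V^S)$ with values in $[2^{-(m+1)n-1},1]$,
with the following properties. Put $P_{S,f}(u)=2^{-|u|}M_{S,f}(u)$ and
$L_1=2^{m+2}L$. For all $S$:
\begin{enumerate}
\item[(a)] for every $f$, each $\beta\in\{0,1\}^T$ has at most $N_S$
prefixes $\omega\in\Omega$ with $x_S(\omega)=f$;
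\item[(b)] $\sum_f N_SP_{S,f}(\epsilon)\leq1$;
\item[(c)] $\mu(\omega)\leq L_1P_{S,x_S(\omega)}(\omega)$ for all
$\omega\in\Omega$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $Q=2^{mn}$. The admissible sequences form a tree. Since $N_{[m]}=1$,
its depth and its branching are at most $Q$. Let $s$ range over the
nonempty admissible sequences and $b$ over the maximal ones, and let
$X(s)$ be the last tuple of $s$. Consider the linear program that
minimizes $\theta$ subject to $w_S(s)\geq0$ and
\[
\sum_S w_S(s)\geq1,\qquad
\sum_{s\preceq b,\;x_S(s)=f}w_S(s)\leq\theta N_S ,
\]
for all $s$ and for all $S,f,b$, respectively. If the optimum $\theta^*$
were at most $2^{-m}/L$, we would get an $L$-coloring by giving $X(s)$ a
color $S$ with $w_S(s)\geq2^{-m}$. So $\theta^*>2^{-m}/L$. By duality
there are nonnegative numbers $\mu_0(s)$ and $y_S(f,b)$ with
\[
\sum_s\mu_0(s)=\theta^*,\qquad
\mu_0(s)\leq\sum_{b\succeq s}y_S(x_S(s),b),\qquad
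\sum_{S,f,b}N_Sy_S(f,b)=1 .
\]
Thus $\pi(b)=\sum_{S,f}N_Sy_S(f,b)$ is a probability distribution on the
maximal sequences.

We simulate $\pi$ approximately by fair coins. Put $p=2mn+1$, so that
$2^p=2Q^2$, and put $T=pQ$. At each nonmaximal sequence, the empty one
included, divide the $2^p$ blocks of $p$ bits among its children. A child
of conditional probability $q$ under $\pi$ gets at least
$\lfloor(1-1/(2Q))q2^p\rfloor+1$ blocks. (Undefined conditional
distributions are chosen arbitrarily.) There are enough blocks because
there are at most $Q$ children. Reading a uniformly random
$\beta\in\{0,1\}^T$ block by block yields a maximal sequence $b(\beta)$.
Its distribution $\pi'$ is positive, and
$\pi'\geq(1-1/(2Q))^Q\pi\geq\pi/2$. Write $\pi'(s)$ for the probability
that $b(\beta)$ extends $s$.

Let $\Omega$ consist of the strings $\omega$, of length $jp$ with
$j\geq1$, whose blocks produce a sequence $s=s(\omega)$ of length $j$.
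Put $X(\omega)=X(s)$ and
\[
\mu(\omega)=\frac{\mu_0(s)2^{-|\omega|}}{\theta^*\pi'(s)},\qquad
M_{S,f}(\beta)=\frac{y_S(f,b(\beta))}{4\pi'(b(\beta))}+\frac{1}{2QN_S},
\]
and extend $M_{S,f}$ to shorter strings by averaging. Then $\mu$ is a
probability distribution, and (a) holds by admissibility. For every
$\beta$ we have $\sum_fN_SM_{S,f}(\beta)\leq\frac12+\frac12$. This gives
(b) and the upper bound on the values; the lower bound holds as
$N_S\leq2^n$. Given the prefix $\omega$, the sequence $b(\beta)$ has
distribution $\pi'(b)/\pi'(s)$ on the extensions of $s$. Hence
$M_{S,x_S(\omega)}(\omega)\geq\mu_0(s)/(4\pi'(s))$, which gives (c).
\end{IEEEproof}

Let $R\subseteq S$ and $f\in V^S$, and let $f_R$ be the restriction of
$f$. Expanding $P_{R,f_R}(\omega)$ as a sum over strings of length $T$
and using (a), we get for every $u$
\begin{equation}\label{eq.count}
\sum_{\omega\succeq u,\;x_S(\omega)=f}P_{R,f_R}(\omega)
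\leq N_SP_{R,f_R}(u).
\end{equation}
Together with (c) this yields
\begin{equation}\label{eq.mass}
\mu\{\omega\succeq u: x_S(\omega)=f\}\leq L_1N_SP_{R,f_R}(u).
\end{equation}

From now on $\omega$ is random, $\tau=|\omega|$, and $x_S=x_S(\omega)$.
The \emph{level} of the $S$-face at time $t\leq\tau$ is
\[
\kappa_S(t)=-\log M_{S,x_S}(\omega_{1:t}),
\]
where $\omega_{1:t}$ is the prefix of length $t$. We write $\kappa_i$ for
$\kappa_{\{i\}}$. Levels lie in $[0,(m+1)n+1]$. A martingale at most
doubles in one step, so a level drops by at most $1$ in one step.

With a large constant $c_0$, depending only on $m$, put
\[
\ell=\lceil c_0(\log L+\log\log n)\rceil,\qquad
\delta=4m\ell,\qquad\Lambda=40\delta .
\]
Let $J=\lceil\log((m+1)n+1)\rceil$ and
$\mathcal D=\{4^j\Lambda:0\leq j\leq J\}$. Call an integer $\lambda$
\emph{relevant} to a real number $e$ if some $D\in\mathcal D$ has an
integer multiple that is within $\Lambda$ of $\lambda$ and within $16D$
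of $e$. At most $33(J+1)(2\Lambda+1)$ integers are relevant to a given
$e$. They include all integers within $5\Lambda$ of $e$.

A \emph{birth string} of $f\in V^S$ is a prefix-minimal string $u$ such
that $M_{S,f}(u)\geq2^{-\ell}M_{\{i\},f_i}(u)$ for all $i\in S$. If some
prefix of $\omega$ is a birth string of $x_S$, we denote its length by
$\sigma_S$ and put $e_S=\kappa_S(\sigma_S)$.

\begin{lemma}\label{lem.regular}
With $\mu$-probability at least $\frac12$ the following hold for all
$R,S$ and all $i\in S$.
\begin{enumerate}
\item[(R1)] $|\kappa_S(\tau)-\kappa_R(\tau)|\leq\ell$. In particular,
$\sigma_S$ is defined.
\item[(R2)] $\kappa_S(t)\geq\kappa_i(t)-\ell$ for all $t\leq\tau$.
\item[(R3)] $\kappa_S(t)\leq\kappa_i(t)+2\ell$ for
$\sigma_S\leq t\leq\tau$.
\item[(R4)] If $\lambda$ is relevant to $e_S$, if
$\sigma_S\leq t\leq t'\leq\tau$, and if $\kappa_S(t)\leq\lambda$, then
$\kappa_S(t')\leq\lambda+\ell$.
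\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(R1) By (c), \eqref{eq.count}, and (b), the expectation of
$2^{\kappa_R(\tau)-\kappa_S(\tau)}$ is at most
$L_1\sum_\omega P_{S,x_S(\omega)}(\omega)\leq L_1$. By Markov's
inequality the exponent exceeds $\ell$ with probability at most
$L_12^{-\ell}$.

(R2) For each $f$ take the minimal strings $u$ with
$P_{\{i\},f_i}(u)<2^{-\ell}P_{S,f}(u)$. They form a prefix-free set.
Apply \eqref{eq.mass} with $R=\{i\}$, and sum over $u$ and $f$ using (b).
The probability of failure is at most $L_12^{-\ell}$.

(R3) Let $u$ be a birth string of $f$. Let $u'$ range over its minimal
extensions with $P_{S,f}(u')<2^{-2\ell}P_{\{i\},f_i}(u')$. Then
\[
\sum_{u'}P_{S,f}(u')\leq2^{-2\ell}P_{\{i\},f_i}(u)
\leq2^{-\ell}P_{S,f}(u).
\]
The birth strings of $f$ form a prefix-free set. So \eqref{eq.mass} with
$R=S$, and (b), bound the probability of failure by $L_12^{-\ell}$.

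(R4) Let $u$ be a birth string of $f$, and let $\lambda$ be relevant to
$-\log M_{S,f}(u)$. Let $u'$ be a minimal extension of $u$ with
$M_{S,f}(u')\geq2^{-\lambda}$. Let $u''$ range over the minimal
extensions of $u'$ with $M_{S,f}(u'')<2^{-\lambda-\ell}$. Then
\[
\sum_{u''}P_{S,f}(u'')\leq2^{-\lambda-\ell}2^{-|u'|}
\leq2^{-\ell}P_{S,f}(u').
\]
Sum over $u'$, $\lambda$, $u$, and $f$. As before, the probability of
failure is at most $33(J+1)(2\Lambda+1)L_12^{-\ell}$.

The total probability of failure is $O(L\ell2^{-\ell}\log n)$. This is at
most $\frac12$ if $c_0$ is large.
\end{IEEEproof}

\section{Cuts}\label{sect.cuts}

Two faces that have nearly the same level need not cross a given level at
the same time. The following lemma lets them nearly agree on a time
nevertheless. Two nondecreasing sequences $a,a'$ of equal length
\emph{interleave} if $a_p\leq a'_{p+1}$ and $a'_p\leq a_{p+1}$ whenever
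these terms exist.

\begin{lemma}\label{lem.select}
There is a rule that selects, for every nondecreasing
$a\in\{0,\ldots,T\}^7$, an integer $F(a)$ with $a_1\leq F(a)\leq a_7$,
such that for every $a'$ the set
$\{F(a):a\mbox{ interleaves with }a'\}$ has $O(\log\log T)$ elements.
\end{lemma}
\begin{IEEEproof}
Let $q(r,T)$ be the best bound on the size of this set for sequences of
length $r$. Clearly $q(1,T)\leq T+1$. We show that
$q(2r+1,T)\leq6q(r,\lfloor\log(T+1)\rfloor)$. Two applications give the
lemma.

Index a sequence of length $2r+1$ as $a_{-r},\ldots,a_r$, and put
\[
\hat a_p=\lfloor\log(a_p-a_{-p}+1)\rfloor\qquad(1\leq p\leq r).
\]
If $a$ and $a'$ interleave, then
$[a_{-p},a_p]\subseteq[a'_{-p-1},a'_{p+1}]$ and vice versa, so $\hat a$
and $\hat a'$ interleave. Let $j$ be the integer selected for $\hat a$.
Since $j\leq\hat a_r$, the interval $[a_{-r},a_r]$ contains $2^j$
consecutive integers that include $a_0$. One of them is a multiple of
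$2^j$, and we take it as $F(a)$.

Both $a_0$ and $a'_0$ lie in $[a_{-1},a_1]$, and $j\geq\hat a_1$. Hence
$|a_0-a'_0|<2^{j+1}$ and $|F(a)-a'_0|<3\cdot2^j$. Given $a'$ and $j$,
this leaves at most six values for $F(a)$.
\end{IEEEproof}

{\bf Scales:} Suppose that $\omega$ satisfies (R1)--(R4), and put
$e=\lceil\kappa_{[m]}(\tau)\rceil$. The \emph{scale} $D_S$ of $S$ is $0$
if $e_S<e+4\Lambda$. Otherwise it is the unique $D\in\mathcal D$ with
$4D\leq e_S-e<16D$. The vector $(D_S)_S$ has at most $(J+2)^{2^m}$
values. Fix its most probable value among such $\omega$. Let $\nu$ be
$\mu$ conditioned on (R1)--(R4) and on this value. Then
\begin{equation}\label{eq.nu}
\nu\leq L_2\mu,\qquad L_2=2(J+2)^{2^m},\qquad\log L_2=O(\ell).
\end{equation}
From now on $\omega$ is distributed according to $\nu$, and the scales
are constants.

{\bf Nodes:} Consider the sets of scale at least $D_S$, and join two of
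them if they intersect. Let $C$ be the union of the sets in the connected
component of $S$. The \emph{node} of $S$ is the pair $v(S)=(D_S,C)$.
Write $v=(D_v,C_v)$ for a node, and let $\mathcal N$ be the set of all
nodes, so that $|\mathcal N|<2^m$. If $C_w$ meets $C_v$ and
$D_w\geq D_v$, then $C_w\subseteq C_v$, and $w=v$ in case $D_w=D_v$.

The nodes form a tree. Its root is the node of least scale, for which
$C=[m]$. Let $w$ be another node. Some set of scale less than $D_w$ meets
$C_w$: if $[m]$ has such a scale it will do, and otherwise $C_w=[m]$. Let
$S$ be such a set of largest scale. The \emph{parent} of $w$ is
$w^+=v(S)$, which does not depend on the choice of $S$. At every scale
strictly between $D_S$ and $D_w$, the set $C_w$ is still the union of a
component, and that component contains no set of that scale. Hence, for
each $i$, the nodes $v$ with $i\in C_v$ form a path that ends at the
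root, and the scales decrease along it. Put
\[
W_S=\{w\in\mathcal N: C_w\cap S\neq\emptyset,\;D_w\geq D_S\}.
\]
The only node of scale $D_S$ in $W_S$ is $v(S)$.

\begin{lemma}\label{lem.cuts}
For each node $v$ there are functions $\gamma_v\geq0$ and
$0\leq\rho_v\leq\tau$ of $\omega$, with integer values, such that the
following hold on the support of $\nu$.
\begin{enumerate}
\item[(C1)] If $S$ meets $C_v$, then
$\kappa_S(\rho_v)\geq\gamma_v-2\delta$.
\item[(C2)] Let $v=v(S)$. Then $\gamma_v$ lies in a set of at most
$8\Lambda+1$ integers determined by $e_S$. The first time
$\theta_S\geq\sigma_S$ with $\kappa_S(\theta_S)\leq\gamma_v+10\delta$
exists, and $\theta_S\leq\rho_v$.
\item[(C3)] Let $v=v(S)$ and $w\in W_S\setminus\{v\}$. Then
$\rho_w\leq\rho_v$, and $\gamma_w$ is a function of $\gamma_v$. Moreover,
$\rho_w$ lies in a set of size $O(\log n)$ determined by $x_S$,
$\gamma_v$, and $\omega_{1:\theta_S}$.
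\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Scale zero.} If $D_v=0$, put $\gamma_v=e$ and $\rho_v=\tau$. By
(R1), every $\kappa_S(\tau)$ is within $\ell+1$ of $e$. This gives (C1)
and the second part of (C2). If $D_S=0$, then (R4) with
$\lambda=\lceil e_S\rceil$ gives
$e-\ell-1\leq\kappa_S(\tau)\leq e_S+\ell+1$. Hence
$|e_S-\gamma_v|\leq4\Lambda$, which gives the first part of (C2). It also
shows that all integers within $\Lambda$ of $\gamma_v$ are relevant to
$e_S$.

\emph{Positive scale.} If $D_v=D>0$, put
\[
\gamma_v=D(\lceil e/D\rceil+1),\qquad\mbox{so that}\qquad
e+D\leq\gamma_v<e+2D.
\]
If $v(S)=v$, then $\gamma_v$ is a multiple of $D$ within $16D$ of $e_S$.
This gives the first part of (C2), and again all integers within
$\Lambda$ of $\gamma_v$ are relevant to $e_S$.

Let $\sigma_v$ be the largest $\sigma_R$ over the sets $R\subseteq C_v$
of scale at least $D$. Call the functions $\kappa_R$ for these sets, and
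the functions $\kappa_i$ for $i\in C_v$, the \emph{levels of $v$}. By
(R2), (R3), and connectedness, any two levels of $v$ differ by at most
$3(m-1)\ell+4\ell\leq\delta$ throughout $[\sigma_v,\tau]$. At time
$\sigma_v$ one of them equals some $e_R\geq e+4D$. So at that time all of
them are at least $e+4D-\delta\geq\gamma_v+7\delta$. At time $\tau$ all
of them are at most $e+\ell<\gamma_v$.

For $i\in C_v$ and $1\leq p\leq7$ define the \emph{mark}
\[
a^i_p=\max\{t\leq\tau:\kappa_i(t)\geq\gamma_v+(8-p)\delta\}.
\]
Then $\sigma_v\leq a^i_1\leq\cdots\leq a^i_7<\tau$. The levels of $v$
differ by at most $\delta$, so the sequences $a^i$ and $a^{i'}$
interleave for all $i,i'\in C_v$. Let $i_0=\min C_v$ and put
$\rho_v=F(a^{i_0})$.

After time $a^{i_0}_1$ the level $\kappa_{i_0}$ is below
$\gamma_v+7\delta$, and it drops by at most $1$ per step. Hence
$\kappa_{i_0}(\rho_v)<\gamma_v+7\delta+1$. Therefore all levels of $v$
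are at most $\gamma_v+10\delta$ at time $\rho_v\geq\sigma_v$, which gives
the second part of (C2).

Choose $R$ with $v(R)=v$. We have $\kappa_R(a^{i_0}_7)\geq\gamma_v$ and
$\rho_v\leq a^{i_0}_7$. So (R4) with $\lambda=\gamma_v-\ell-1$ shows that
$\kappa_R(\rho_v)>\gamma_v-\ell-1$. If $i\in S\cap C_v$, then by (R2)
\[
\kappa_S(\rho_v)\geq\kappa_i(\rho_v)-\ell
\geq\gamma_v-\delta-2\ell-1\geq\gamma_v-2\delta .
\]
This is (C1).

\emph{Proof of (C3).} Here $D_w>D_v$. If $D_v=0$, then $\gamma_v=e$.
Otherwise $\gamma_v$ determines $\lceil e/D_v\rceil$, and $D_w$ is a
multiple of $D_v$. In both cases $\gamma_v$ determines $\gamma_w$. Also
$\gamma_v\leq e+D_w/2$, so $\gamma_w\geq\gamma_v+20\delta$.

Fix $i\in S\cap C_w$. By (R4) with $\lambda=\gamma_v+10\delta$, and by
(R2),
\begin{equation}\label{eq.below}
\kappa_i(t)\leq\gamma_v+10\delta+2\ell<\gamma_w
\qquad(\theta_S\leq t\leq\tau).
\end{equation}
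Hence the marks $a^i$ of the node $w$ all precede $\theta_S$, and they
are determined by $x_i$, $\gamma_w$, and $\omega_{1:\theta_S}$. They
interleave with the marks $a^{i_0}$ of $w$, where now $i_0=\min C_w$. By
Lemma~\ref{lem.select} they confine $\rho_w$ to a set of size
$O(\log\log T)=O(\log n)$. Finally,
$\kappa_i(a^{i_0}_7)\geq\gamma_w$, so \eqref{eq.below} gives
$\rho_w\leq a^{i_0}_7<\theta_S\leq\rho_v$.
\end{IEEEproof}

\section{Gluing}\label{sect.glue}

For each node $v$, let $\beta_v\in\{0,1\}^T$ consist of the first
$\rho_v$ bits of $\omega$ followed by fresh fair coin tosses. Given
$\omega$, the tosses for different nodes are independent. Put
\[
\zeta_v=(\beta_v,\gamma_v),\qquad\alpha_v=\Ex(\rho_v+\gamma_v)\geq0 .
\]
Apply \eqref{eq.tight} to the variables $\omega$, $x_i$, and $\zeta_v$,
and then discard $\omega$. Each $x_i$ is a function of $\omega$. The
entropy of $\zeta_v$ given all the other variables is $\Ex(T-\rho_v)$.
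Thus we obtain an almost entropic function $h$ on $[m]\cup\mathcal N$
with
\begin{equation}\label{eq.h}
h(S\cup W)=H(x_S,(\zeta_w)_{w\in W})-\sum_{w\in W}\Ex(T-\rho_w)
\qquad(W\subseteq\mathcal N).
\end{equation}

\begin{lemma}\label{lem.entropy}
There is an $\eta=O(\ell)$ such that, for all $S$ and $v$,
\begin{align}
h(S\cup\{v\})&\geq\alpha_v-g(S)-\eta
\qquad\mbox{if $S$ meets $C_v$},\label{eq.lower}\\
h(S\cup W_S)&\leq\alpha_{v(S)}-g(S)+\eta .\label{eq.upper}
\end{align}
\end{lemma}
\begin{IEEEproof}
\emph{The lower bound.} Let $p(f,\beta,\gamma)$ be the distribution of
$(x_S,\beta_v,\gamma_v)$. Write $\rho,\gamma$ for the values of
$\rho_v,\gamma_v$ at $\omega$, and $\rho'$ for the value of $\rho_v$ at
$\omega'$. Expanding the square, we get
\[
\sum_{f,\beta,\gamma}p(f,\beta,\gamma)^2\,2^{T+\gamma}
=\sum_{\omega,\omega'}\nu(\omega)\nu(\omega')\,
2^{\min\{\rho,\rho'\}+\gamma}.
\]
The second sum is over the pairs with the same $x_S$ and the same
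$\gamma_v$ for which one of $\omega_{1:\rho}$, $\omega'_{1:\rho'}$ is a
prefix of the other. At the cost of a factor $2$ we may assume
$\rho\leq\rho'$, and then $\omega'\succeq\omega_{1:\rho}$. By
\eqref{eq.mass} and \eqref{eq.nu}, for fixed $\omega$ these $\omega'$
have total $\nu$-probability at most
$L_1L_2N_S2^{-\rho-\kappa_S(\rho)}$. By (C1) the whole sum is at most
$2L_1L_2N_S2^{2\delta}$.

The first sum is the expectation of $p\,2^{T+\gamma_v}$. So Jensen's
inequality gives
\[
H(x_S,\zeta_v)\geq T+\Ex\gamma_v-g(S)-O(\ell).
\]
With \eqref{eq.h} this is \eqref{eq.lower}.

\emph{The upper bound.} Let $v=v(S)$. By (C2), the strings $\beta_v$ and
$\omega$ agree up to time $\theta_S\geq\sigma_S$. Hence the birth string
of $x_S$, the time $\theta_S$, and the prefix $\omega_{1:\theta_S}$ are
all determined by $(x_S,\beta_v,\gamma_v)$.

Fix a face $f$, a birth string $u$ of $f$, and one of the at most
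$8\Lambda+1$ values $\gamma$ that (C2) allows for $u$. Consider the
$\beta\succeq u$ for which $(f,\beta,\gamma)$ has positive probability.
Each of them extends a minimal $u'\succeq u$ with
$M_{S,f}(u')\geq2^{-\gamma-10\delta}$. So the sum of
$2^{-T-\gamma-10\delta}$ over these $\beta$ is at most
$\sum_{u'}P_{S,f}(u')\leq P_{S,f}(u)$. Summing over $\gamma$, $u$, and
$f$, and using (b), we get
\[
\sum_{p(f,\beta,\gamma)>0}N_S2^{-T-\gamma-10\delta}\leq8\Lambda+1 .
\]
By Gibbs' inequality,
\[
H(x_S,\zeta_v)\leq T+\Ex\gamma_v-g(S)+O(\ell).
\]

Now let $w\in W_S\setminus\{v\}$. By (C3), the pair $(x_S,\zeta_v)$
determines $\gamma_w$ and leaves $O(\log n)$ values for $\rho_w$. Once
$\rho_w$ is known, so are the first $\rho_w$ bits of $\beta_w$, since
they are also those of $\beta_v$. Therefore
\[
H(\zeta_w|x_S,\zeta_v)\leq\Ex(T-\rho_w)+O(\log\log n).
\]
Adding these bounds and using \eqref{eq.h} gives \eqref{eq.upper}.
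\end{IEEEproof}

It remains to remove the dependence of $\alpha_{v(S)}$ on $S$. We do so by
giving each variable a hash value for every edge on its path to the root.

\begin{IEEEproof}[Proof of Theorem~\ref{theo.online}]
Let $\alpha$ be the value of $\alpha_v$ at the root. Let $w$ be another
node. By construction $w^+=v(S)$ for some $S$ that meets $C_w$, and
$w\in W_S$. Since $h$ is monotone, \eqref{eq.lower} and \eqref{eq.upper}
give
\begin{equation}\label{eq.mono}
\alpha_w\leq\alpha_{w^+}+2\eta .
\end{equation}
Add to the tree a leaf for every $i\in[m]$. Its parent $i^+$ is the node
of largest scale with $i\in C_{i^+}$, and we put $\alpha_i=0$. Then
\eqref{eq.mono} also holds for the new leaves.

For every vertex $w$ of the enlarged tree other than the root, put
\[
t_w=\max\{0,\alpha_{w^+}-\alpha_w\},
\]
and use \eqref{eq.principal} to extend $h$ by a new element $\hat w$,
with $Z=\{w^+\}$ and $t=t_w$. Let $E_S$ be the set of vertices, other
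than the root, on the paths from the leaves $i\in S$ to the root. Let
$h'(S)$ be the value of the extended function on
$S\cup\{\hat w:w\in E_S\}$. Since $E_S=\bigcup_{i\in S}E_{\{i\}}$, the
function $h'$ arises by grouping elements, and so it is almost entropic
on $[m]$. Iterating \eqref{eq.principal} gives
\begin{equation}\label{eq.min}
h'(S)=\min_{I\subseteq E_S}
\Big(h(S\cup\{w^+:w\in I\})+\sum_{w\in E_S\setminus I}t_w\Big).
\end{equation}

For an upper bound take $I=\{w\in E_S:w^+\in W_S\}$. The paths from all
$i\in S$ pass through $v(S)$. Hence $E_S\setminus I$ consists of the
vertices on the path from $v(S)$ to the root, the root excluded. By
\eqref{eq.mono} their $t_w$ add up to at most
$\alpha-\alpha_{v(S)}+2\eta|\mathcal N|$. With \eqref{eq.upper} we get
\[
h'(S)\leq\alpha-g(S)+O(\ell).
\]

For a lower bound fix $i\in S$, and let $w_0=i,w_1,\ldots,w_r$ be its
path to the root. Let $I\subseteq E_S$. If $I$ contains none of
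$w_0,\ldots,w_{r-1}$, then the sum in \eqref{eq.min} is at least
$\alpha$. Otherwise let $j$ be the largest index with $w_{j-1}\in I$. By
\eqref{eq.lower}, the expression in \eqref{eq.min} is at least
\[
h(S\cup\{w_j\})+\sum_{l=j}^{r-1}t_{w_l}
\geq(\alpha_{w_j}-g(S)-\eta)+(\alpha-\alpha_{w_j}).
\]
In both cases it is at least $\alpha-g(S)-\eta$.

Thus $h'(S)=\alpha-g(S)+O(\ell)$ for every $S$. Since $g([m])=0$, the
vector $\hat g(S)=h'([m])-h'(S)$ of $\Gamma$ is within
$O(\ell)=O(\log L+\log\log n)$ of $g$.
\end{IEEEproof}

\section{Precision}\label{sect.precision}

Take a string $x$ of large length $r$ as in \eqref{eq.gacs}, and let $y$
encode the pair $(x,K(x))$. Then $K(y|x)\geq\frac12\log r$, whereas
$K(x,y)$, $K(x)$, and $K(y)$ agree up to $O(1)$ and are at most $2r$.

For the list $X=(x,y)$ we have $k=K(y|x)+O(1)=\Omega(\log n)$, although
all differences $K(X)-K(x_S)$ are $O(1)$. The distance is invisible to
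the unconditional complexities. So Theorem~\ref{theo.laws} cannot be
proved by replacing each term with a difference of unconditional
complexities, however precisely the inequalities between those are known.

For the list $X=(\epsilon,x,y)$ we have $k,n\leq2r$. The entropy law
\[
H(\xi_2,\xi_3|\xi_1)\geq H(\xi_2|\xi_1)+H(\xi_3|\xi_1,\xi_2)
\]
fails for this list by at least $\frac12\log r-O(1)$. So the term
$\log k$ in Theorem~\ref{theo.laws} cannot be replaced by $o(\log k)$.

It is open whether Theorems~\ref{theo.model} and~\ref{theo.laws} hold
with error $O(\log k)$ for all lists, with no dependence on $n$. The main
obstacle in our proof is the conditioning on the scales in
\eqref{eq.nu}: there are of the order of $\log n$ scales, and a face with
a short life must know the scales of the faces that outlive it. Also, our
error is measured against the distance of the whole list. We do not treat
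inequalities whose terms are small while $\Emax(X)$ is large.

\section{Appendix: Facts about Complexity and Entropy}\label{sect.app}

The \emph{chain rule} for prefix complexity \cite{Ga74,LV08} implies
\begin{equation}\label{eq.chain}
K(x,y|z)=K(x|z)+K(y|x,z)+O(\log(K(x,y|z)+2)),
\end{equation}
with a constant that does not depend on $z$. For every $x$ we have
$K(x,K(x))=K(x)+O(1)$. By a theorem of G\'acs \cite{Ga74,LV08}, for every
$r\geq2$ some string $x$ of length $r$ satisfies
\begin{equation}\label{eq.gacs}
K(K(x)|x)\geq\log r-\log\log r-O(1).
\end{equation}

For all random variables $\xi_1,\ldots,\xi_m$ and every $N$ there is a
list $Y$ of strings of length $O(N)$ with
\begin{equation}\label{eq.typical}
K(y_B|y_A)=NH(\xi_B|\xi_A)+o(N)\qquad\mbox{for all } A,B,
\end{equation}
where the implied constants and the rate depend on $\xi$. A typical
sequence of $N$ independent samples gives such a list \cite{HRSV00}.

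The almost entropic functions on a finite set $G$ form a convex cone
\cite{ZY97}. They are monotone, and they remain almost entropic when
elements are discarded or grouped. Let $h$ be almost entropic on $G$. By
\cite[Theorem~1]{MC16}, its \emph{tight part}
\begin{equation}\label{eq.tight}
I\mapsto h(I)-\sum_{i\in I}\big(h(G)-h(G\setminus\{i\})\big)
\end{equation}
is almost entropic. For $Z\subseteq G$ and $t\geq0$, the \emph{principal
extension} of $h$ by a new element $z$ is defined by
\begin{equation}\label{eq.principal}
h(I\cup\{z\})=\min\{h(I)+t,\;h(I\cup Z)\}\qquad(I\subseteq G).
\end{equation}
It is almost entropic as well, by \cite[Theorem~2]{Ma07a}; see
\cite[Section~2.4]{MC16}. Informally, $z$ is a random hash value, of rate
$t$, of the variables in $Z$.

\begin{thebibliography}{99}

\bibitem{ANR95}
Y. Azar, J. Naor, and R. Rom, The competitiveness of on-line assignments,
\emph{J. Algorithms}, 18 (1995), 221--237.

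\bibitem{Ba20}
B. Bauwens, Precise expression for the algorithmic information distance,
arXiv:2009.00469, 2020.

\bibitem{BGRS20}
B. Bauwens, P. G\'acs, A. Romashchenko, and A. Shen, Inequalities for
space-bounded Kolmogorov complexity, arXiv:2010.10221, 2020.

\bibitem{BNS16}
A. Beimel, K. Nissim, and U. Stemmer, Private learning and sanitization:
pure vs.\ approximate differential privacy, \emph{Theory of Computing},
12 (2016), 1--61.

\bibitem{BGLVZ98}
C.H. Bennett, P. G\'acs, M. Li, P.M.B. Vit\'anyi, and W.H. Zurek,
Information distance, \emph{IEEE Trans. Inform. Theory}, 44 (1998),
1407--1423.

\bibitem{Ga74}
P. G\'acs, On the symmetry of algorithmic information,
\emph{Soviet Math. Dokl.}, 15 (1974), 1477--1480.

\bibitem{HRSV00}
D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin, Inequalities
for Shannon entropy and Kolmogorov complexity,
\emph{J. Comput. System Sci.}, 60 (2000), 442--464.

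\bibitem{Hou26}
F. Hou, Complete bipartite embeddings, lattice non-embeddability, and
non-Euclidean powers of information distance, arXiv:2609.38919, 2026.

\bibitem{Hu25}
M. Hutter, Properties of algorithmic information distance,
arXiv:2507.21988, 2025.

\bibitem{LV08}
M. Li and P.M.B. Vit\'anyi, \emph{An Introduction to Kolmogorov
Complexity and Its Applications}, 3rd ed., Springer, 2008.

\bibitem{LZLM08}
C. Long, X. Zhu, M. Li, and B. Ma, Information shared by many objects,
\emph{Proc. 17th ACM Conf. Information and Knowledge Management}, 2008,
1213--1220.

\bibitem{Ma07a}
F. Mat\'u\v{s}, Two constructions on limits of entropy functions,
\emph{IEEE Trans. Inform. Theory}, 53 (2007), 320--330.

\bibitem{Ma07b}
F. Mat\'u\v{s}, Infinitely many information inequalities,
\emph{Proc. IEEE Int. Symp. Information Theory}, 2007, 41--44.

\bibitem{MC16}
F. Mat\'u\v{s} and L. Csirmaz, Entropy region and convolution,
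\emph{IEEE Trans. Inform. Theory}, 62 (2016), 6007--6018;
arXiv:1310.5957.

\bibitem{MMSV10}
An.A. Muchnik, I. Mezhirov, A. Shen, and N. Vereshchagin, Game
interpretation of Kolmogorov complexity, arXiv:1003.4712, 2010.

\bibitem{RSV02}
A. Romashchenko, A. Shen, and N. Vereshchagin, Combinatorial
interpretation of Kolmogorov complexity, \emph{Theoret. Comput. Sci.},
271 (2002), 111--123.

\bibitem{SW73}
D. Slepian and J.K. Wolf, Noiseless coding of correlated information
sources, \emph{IEEE Trans. Inform. Theory}, 19 (1973), 471--480.

\bibitem{VV02}
N.K. Vereshchagin and M.V. Vyugin, Independent minimum length programs to
translate between given strings, \emph{Theoret. Comput. Sci.}, 271
(2002), 131--143.

\bibitem{Vi11}
P.M.B. Vit\'anyi, Information distance in multiples,
\emph{IEEE Trans. Inform. Theory}, 57 (2011), 2451--2456;
arXiv:0905.3347.

\bibitem{Ya77}
A.C. Yao, Probabilistic computations: toward a unified measure of
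complexity, \emph{Proc. 18th IEEE Symp. Foundations of Computer Science},
1977, 222--227.

\bibitem{ZY97}
Z. Zhang and R.W. Yeung, A non-Shannon-type conditional inequality of
information quantities, \emph{IEEE Trans. Inform. Theory}, 43 (1997),
1982--1986.

\bibitem{ZY98}
Z. Zhang and R.W. Yeung, On characterization of entropy function via
information inequalities, \emph{IEEE Trans. Inform. Theory}, 44 (1998),
1440--1452.

\end{thebibliography}

\end{document}
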